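\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[parfill]{parskip}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\bT}{\mathbf T}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\rr}{\mathsf r}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Estimation of Large Simultaneous Equation Models with Strongly Correlated Errors Using a Single Cumulant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonal cumulant tensor of one order $h>2$ identifies a linear simultaneous-equation model even when its structural errors are correlated. We ask what this correlation costs in data when the number of equations $d$ is large. Omitted common effects then make the problem ill-conditioned, and existing guarantees deteriorate. We give a guarantee that is free of the condition number. Suppose the errors are independent equation shifters plus any number of independent omitted factors with zero $h$th cumulant, pervasive or not. Up to logarithmic factors, a polynomial-time estimator recovers every structural equation at the rate $\sqrt{d/n}$ once $n$ exceeds $d^{h/2}$. It also yields asymptotically valid tests for impact coefficients. The rate cannot be improved even if the errors are independent and the shifters are observed. Under more general dependence, such as common volatility, $d^{(h+1)/2}$ observations suffice. By contrast, the eigenvector estimator built from two contractions of the third cumulant has average asymptotic variance of order at least $d^3$ per equation, however the contractions are chosen.
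\end{abstract}

{\small\textbf{\textit{JEL:}} C13, C30, C38, C55}

\section{Introduction and Literature Review}

Systems of simultaneous equations for many markets, regions or firms are seldom complete. Some forces that move several equations together are left out, and these make the structural errors correlated. Instruments for every equation are also hard to find, which makes identification from higher moments attractive.

Most results on such identification, from \citet{comon} to \citet{mz} and \citet{rsz}, take the errors to be uncorrelated. Standardizing the data then makes the mixing matrix orthogonal. \citet{br} allow restricted correlation in an additive noise term. \citet{jiang} removes the covariance restriction: one diagonal cumulant tensor of order $h>2$ identifies the system. The leading example there combines skewed equation shifters with symmetric omitted factors. In a two-equation simulation, the resulting eigenvector estimator comes within a modest factor of an oracle that uses a shifter as an instrument.

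Can correlation still be tolerated so cheaply in a large system? There is reason for doubt. One omitted factor that enters all $d$ equations gives the error covariance an eigenvalue of order $d$. After standardization the mixing matrix has condition number of order $\sqrt d$. Sectoral and regional factors add many more large eigenvalues, with no gap between strong and weak ones.

The sharpest large-system theory that we know assumes independent errors. For $h=4$, \citet{ay} show that the minimax rate is $\sqrt{d/n}$ and attain it in polynomial time when $n$ is of order $d^2$. They also derive normal approximations and give a lower bound of nearly $d^2$ for low-degree polynomial algorithms. Their procedure relies on whitening, as does the recent third-moment method of \citet{sgu}. Independent component analysis with Gaussian noise of unknown covariance is a special case of the correlated model. It is treated by \citet{agms}, \citet{brv}, \citet{gvx} and \citet{ksbb}, with guarantees that depend on the conditioning of the mixing matrix. Conditioning likewise enters the bounds of \citet{mss} and \citet{ks} for tensors with linearly independent components.

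The main contribution of this paper is to show that, up to logarithmic factors, strong correlation changes neither the rate nor the sample size at which polynomial-time methods are known to reach it. Theorem~\ref{thm:main} obtains the rate $\sqrt{d/n}$ and normal inference from about $d^{h/2}$ observations, with no bound on the largest eigenvalue of the error covariance. For $h=4$ this is the requirement of \citet{ay}, now without independence or uncorrelatedness, though under a stronger tail condition. For skewness it is $d^{3/2}$. The proof rests on an iteration that orthogonalizes the mixing matrix using the cumulant. Its regularization error depends on the variances of the structural errors but not on the large eigenvalues of their covariance matrix.

A second contribution is to show that a new estimator is needed. The estimator of \citet{jiang} diagonalizes two contractions of the cumulant, as in Jennrich's algorithm \citep{lra}. Theorem~\ref{thm:pencil} shows that every choice of the two contractions loses a factor of order $d^2$ in variance. This is a statistical counterpart of the numerical instability found by \citet{bbv}.

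Sections 2 and 3 set out the tools and the model. Section 4 gives two lower bounds. Section 5 studies the iteration, and Section 6 constructs the estimator, whose analysis is in the Appendix.

\section{Preliminaries: Cumulants and Entrywise Products}

We write $|x|$ for the Euclidean norm and $\|\xi\|_p$ for the $L^p$ norm of a random variable. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $\|\cdot\|_{\rc}$ the largest Euclidean norm of a row or column. The symbol $\circ$ denotes entrywise products and powers, and $\preceq$ is the positive semidefinite order. The $h$th cumulant tensor of $X$ is $C_h(X)$, and $\kappa_h$ is the $h$th cumulant of a scalar. Four standard facts will be used.

\begin{enumerate}
\item \textbf{Cumulants as moments} \citep{good}. Let $X^{(1)},\dots,X^{(h)}$ be independent copies of $X$, let $\omega=e^{2\pi\mathrm i/h}$, and define the \emph{pseudo-observation}
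\[
\check X=h^{-1/h}\sum_{k=1}^h\omega^kX^{(k)}.
\]
The mean of $X$ cancels. A joint cumulant of $q$ entries of $\check X$ and $q'$ entries of its conjugate is $h^{-(q+q')/h}\sum_k\omega^{k(q-q')}$ times the corresponding cumulant of $X$. It vanishes unless $q\equiv q'\pmod h$. Hence $\E\check X^{\otimes h}=C_h(X)$ and $\E\check X\check X^*=h^{1-2/h}\Var(X)$.

\item \textbf{Contracting a tensor with itself.} Arrange $\sum_i\theta_ib_i^{\otimes h}$ as a $d\times d^{h-1}$ matrix $\bT$, and put $B=[b_1,\dots,b_d]$ and $\Theta=\diag(\theta_i)$. For symmetric $M_1,\dots,M_{h-1}$,
\begin{equation}\label{eq:contract}
\begin{aligned}
\cT(M_1,\dots,M_{h-1})&:=\bT(M_1\otimes\dots\otimes M_{h-1})\bT^\top\\
&=B\Theta\bigl[(B^\top M_1B)\circ\dots\circ(B^\top M_{h-1}B)\bigr]\Theta B^\top .
\end{aligned}
\end{equation}

\item \textbf{Schur's product theorem} \citep[Ch.~5]{hj}. If $P\succeq0$ and $W\succeq W'$, then $P\circ W\succeq P\circ W'$. In particular, $\|P\circ W\|\le\|W\|\max_iP_{ii}$ for symmetric $W$.

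\item \textbf{Cauchy--Schwarz.} If $\Omega\succ0$, then $(x^\top\Omega x)(x^\top\Omega^{-1}x)\ge|x|^4$. Also, $(\Omega^{-1})_{ii}\le k$ if and only if $\Omega\succeq e_ie_i^\top/k$.
\end{enumerate}

The next lemma uses the block-matrix argument familiar from Fiedler's inequality $\Omega\circ\Omega^{-1}\succeq I$.

\begin{lemma}\label{lem:schur}
If $\Omega\succ0$, $\max_i(\Omega^{-1})_{ii}\le k$ and $0\preceq P\preceq wI$ with $w>0$, then $P\circ\Omega\succeq\diag(P_{ii}^2)/(kw)$.
\end{lemma}

\begin{proof}
The matrix
\[
\begin{pmatrix}P&P\\P&P\end{pmatrix}\circ\begin{pmatrix}\Omega&I\\I&\Omega^{-1}\end{pmatrix}
=\begin{pmatrix}P\circ\Omega&\diag(P_{ii})\\ \diag(P_{ii})&P\circ\Omega^{-1}\end{pmatrix}
\]
is positive semidefinite, and $P\circ\Omega^{-1}\preceq kwI$. Replace the last block by $kwI$ and take the Schur complement.
\end{proof}

\section{Baseline Model Setup}

The data are $n$ i.i.d.\ copies of $X\in\mathbb R^d$, $d\ge2$, where
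\[
\Lambda X=S,\qquad R:=\Var(S),\qquad \Sigma:=\Var(X).
\]
Fix $h\ge3$ and $K\ge1$. Everything else, including $d$, may change with $n$. The letters $c$ and $C$ denote positive constants depending only on $(h,K)$.

\begin{itemize}
\item[A1)] \textbf{Invertibility:} $A=\Lambda^{-1}$ exists.
\item[A2)] \textbf{Signal in each equation:} $0<R_{ii}\le K|\kappa_h(S_i)|^{2/h}$ for all $i$.
\item[A3)] \textbf{Diagonality:} $C_h(S)$ is diagonal.
\item[A4)] \textbf{Tails:} $\|v^\top(S-\E S)\|_p\le Kp^K(v^\top Rv)^{1/2}$ for all $v\in\mathbb R^d$ and $p\ge2$.
\end{itemize}

A1--A3 are the conditions of \citet{jiang}, with the standardized cumulants bounded away from zero. They imply $R\succ0$: if $v^\top S$ is constant, then $0=C_h(v^\top S,S_i,\dots,S_i)=v_i\kappa_h(S_i)$. Unless stated otherwise, we scale the equations so that $D_\kappa:=\diag(\kappa_h(S_i))$ has entries $\pm1$. Then $c\le R_{ii}\le K$ by A2 and A4.

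In addition we impose one of the following. Let $Z=R^{-1/2}S$.
\begin{itemize}
\item[B1)] \textbf{An idiosyncratic share of variance:} $R\succeq K^{-1}\diag(R_{ii})$.
\item[B2)] \textbf{Limited nonlinear dependence:} for $2\le q\le h-1$, the tensor $C_{2q}(Z)$, arranged as a $d^q\times d^q$ matrix, has operator norm at most $K$.
\end{itemize}
Neither condition bounds $\|R\|$ or restricts $A$. The second is the stronger one.

\begin{lemma}\label{lem:B2}
Under A1--A4 and B2, $\E|u^\top\check Z^{\otimes(h-1)}|^2\le C|u|^2$ for all $u\in\mathbb C^{d^{h-1}}$, and $R\succeq cI$.
\end{lemma}

\begin{proof}
Expand the expectation in cumulants. By Fact 1, a partition contributes only if each block has equally many conjugated and unconjugated entries. Its contribution is a constant times a bilinear form in $u$ and $\bar u$. Up to reordering rows and columns, the matrix of this form is a Kronecker product of $I$ and the matrices in B2. This proves the first claim.

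By Cauchy--Schwarz, $\bT=\E\check Z(\check Z^{\otimes(h-1)})^\top$ then has norm at most $C$. By \eqref{eq:contract},
\[
\bT\bT^\top=R^{-1/2}D_\kappa(R^{-1})^{\circ(h-1)}D_\kappa R^{-1/2}.
\]
The matrix $P=(R+KI)^{-1}\preceq R^{-1}$ has $\|P\|\le1/K$ and $P_{ii}\ge1/(2K)$. Lemma~\ref{lem:schur} gives $R^{-1}\circ R^{-1}\succeq P\circ R^{-1}\succeq I/(4K^2)$. Each further factor $R^{-1}$ has diagonal entries at least $1/K$, so $(R^{-1})^{\circ(h-1)}\succeq cI$. Therefore $R^{-1}\preceq CI$.
\end{proof}

Two examples show the scope of these assumptions.

\begin{itemize}
\item \textbf{Composite errors with many omitted factors.} Let $S=\tilde S+\Gamma e$. The components of $(\tilde S,e)$ are independent and standardized, with $L^p$ norms at most $K_0p^{K_0}$. Suppose $|\kappa_h(\tilde S_i)|\ge1/K_0$ and $\kappa_h(e_l)=0$, and let each row of $\Gamma$ have norm at most $K_0$. The number of factors and their loadings are otherwise free.

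Then A2--A4 and B2 hold with $K$ depending only on $(h,K_0)$. A4 follows from the Marcinkiewicz--Zygmund inequality. For B2, note that $Z$ is the image of $(\tilde S,e)$ under a matrix of norm one, and that $(\tilde S,e)$ has bounded diagonal cumulant tensors. Here $R=I+\Gamma\Gamma^\top$ can have one eigenvalue of order $d$, or $\sqrt d$ eigenvalues of order $\sqrt d$, or a slowly decaying spectrum.

\item \textbf{Common volatility and general symmetric confounding.} Let $h=3$ and $S=\sigma\tilde S+\eta$, with $\tilde S$ as above and $\sigma,\tilde S,\eta$ independent. The scalar $\sigma>0$ has $\E\sigma^2=1$ and $\|\sigma\|_p\le K_0p^{K_0}$. The vector $\eta$ is centrally symmetric, has bounded variances and satisfies the tail bound in A4. Then A2--A4 and B1 hold, although B2 generally fails.
\end{itemize}

\section{Accuracy Concept: Error Up to a Permutation and Scaling}

An estimated equation $\hat\lambda^\top X$ is a combination $(A^\top\hat\lambda)^\top S$ of the true ones. We measure how much of the other equations it contains.

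\begin{definition}
The loss of an estimate with rows $\hat\lambda_1^\top,\dots,\hat\lambda_d^\top$ is
\[
\mathrm{Loss}(\hat\Lambda)=\min_{\pi}\max_j\min_{s\in\mathbb R}\bigl|sA^\top\hat\lambda_{\pi(j)}-e_j\bigr|,
\]
where $\pi$ ranges over permutations.
\end{definition}

The first benchmark is an oracle who sees every shifter. The rate is that of \citet[Theorem 2.1]{ay}, and we include the short argument to cover all $h$.

\begin{lemma}\label{lem:oracle}
Let $S=\tilde S+\eta$, where the $\tilde S_i$ are i.i.d.\ centered standard exponentials and $\eta\sim\mathcal N(0,I)$ is independent of $\tilde S$. If $C\le d\le n$, then for every estimator based on $n$ copies of $(X,\tilde S)$ there is an orthogonal $A$ under which $\mathrm{Loss}(\hat\Lambda)\ge c\sqrt{d/n}$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Take $e^{cd}$ unit vectors $z\perp e_1$ at mutual distance at least $1/2$. Let $A_z$ rotate the plane $(e_1,z)$ by a small angle $t$. For orthogonal $A$, the inner minimum in the loss is the sine of the angle between $\hat\lambda_{\pi(j)}$ and $Ae_j$, which is a metric on lines. If $z\ne z'$, then $A_ze_1$ is at distance at least $t/3$ from every column of $A_{z'}$. So the loss is below $t/8$ for at most one $z$.

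Given $\tilde S$, we have $X\sim\mathcal N(A_z\tilde S,I)$. The Kullback--Leibler divergence between two sample laws is therefore $\frac n2\|A_z-A_{z'}\|_F^2\le4nt^2$. Apply Fano's inequality with $t$ a small multiple of $\sqrt{d/n}$.
\end{proof}

The second benchmark is the existing estimator. For $h=3$, let $T[w]$ be the matrix obtained by contracting $C_3(X)$ with $w$. \citet{jiang} estimates the rows of $\Lambda$ by the eigenvectors $\hat u_i$ of the sample version of $T[w_2]^{-1}T[w_1]$. They are asymptotically normal for fixed $d$ when the population matrix exists and has simple eigenvalues. Call such a pair $(w_1,w_2)$ admissible.

\begin{theorem}\label{thm:pencil}
Let the $S_i$ be i.i.d.\ with mean zero, variance one, third cumulant $\kappa\ne0$ and six moments. Scale $\hat u_i$ so that $(A^\top\hat u_i)_i=1$, and let $\mathcal V_i$ be the trace of the asymptotic covariance of $\sqrt n(A^\top\hat u_i-e_i)$. For every admissible pair, even one chosen with knowledge of $A$,
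\[
\frac1d\sum_{i=1}^d\mathcal V_i\ \ge\ \frac{\min(1,\kappa^{-2})}{2\pi^2}\,d^3 .
\]
\end{theorem}

\begin{proof}
Put $v_l=A^\top w_l$ and $p_k=(v_{1k},v_{2k})^\top\in\mathbb R^2$, and write $[p,p']=\det(p,p')$. The eigenvalues are $\mu_i=v_{1i}/v_{2i}$, so the lines $\mathbb Rp_k$ are distinct. Let $\Xi$ be the sampling error of the third cumulant of $S$, and let $x=A^\top\hat u_i$. For $j\ne i$, the $j$th row of the linearized eigenvector equation gives
\[
\kappa\,[p_j,p_i]\,x_j=-\sum_{k\ne i}[p_k,p_i]\,\Xi_{ijk}+o_p(n^{-1/2}).
\]
The influence function of $\Xi_{ijk}$ is $S_i(S_jS_k-\mathbf 1\{j=k\})$. These are uncorrelated across $k$. Their variances are $1$ for $k\ne j$ and $\Var(S_j^2)\ge\kappa^2$ for $k=j$. Thus
\[
\mathcal V_i\ge\min(1,\kappa^{-2})\sum_{j\ne i}\frac{\sum_k[p_k,p_i]^2}{[p_j,p_i]^2}.
\]
The right side is invariant under invertible linear maps of the plane, so we may assume $\sum_kp_kp_k^\top=I_2$. Then the numerator is $|p_i|^2$, and $\sum_k|p_k|^2=2$.

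Number the lines cyclically, with angle $\vartheta_i$ from line $i$ to line $i+1$, so that $\sum_i\vartheta_i=\pi$. The term $j=i+1$ is at least $|p_{i+1}|^{-2}\vartheta_i^{-2}$. By the arithmetic--geometric mean inequality, the average of these terms is at least $(\prod_i|p_i|^2\vartheta_i^2)^{-1/d}\ge(d/2)(d/\pi)^2$.
\end{proof}

\section{Orthogonalization Using One Cumulant}

Whitening works for uncorrelated errors because $M=\Sigma^{-1}$ makes $A^\top MA$ diagonal. We now build such a matrix for correlated errors. For $G\succ0$, define
\[
\rr(G)=\max\{r:\ rD\preceq G\preceq D\text{ for some diagonal }D\succ0\}.
\]
This index lies in $(0,1]$ and equals one exactly when $G$ is diagonal. It is unchanged by inversion and by rescaling the coordinates.

The key lemma shows that an entrywise product moves the index towards one. It allows for a perturbation $N$, of which only the diagonal needs to be small.

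\begin{lemma}\label{lem:step}
Let $\Omega\succ0$ have unit diagonal and $\max_i(\Omega^{-1})_{ii}\le k$. Let $D\succ0$ be diagonal, $0<r\le1$ and $N\succeq0$. Suppose
\[
rD\preceq G^{-1}\preceq D+N,\qquad \nu:=\|\Omega\|\max_iN_{ii}/D_{ii}<1 .
\]
Then:
\begin{enumerate}[(i)]
\item $(1-\nu)D^{-1}\preceq G\circ\Omega\preceq(rD)^{-1}$;
\item $\rr(G\circ\Omega)\ge r(1-\nu)\bigl(1+(1-r)^2/(2k)\bigr)$;
\item if $N=0$, then $\rr(G\circ\Omega)\ge r\bigl(1+(1-r)/(2k)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the coordinates so that $D=I$. The matrix $Q=I-(I+N)^{-1}$ satisfies $0\preceq Q\preceq I$ and $Q\preceq N$, so $Q\circ\Omega\preceq\nu I$. Put
\[
P_1=r(G-I+Q)\succeq0,\qquad P_2=I-rG\succeq0 .
\]
Then $P_1+P_2=(1-r)I+rQ\preceq wI$ with $w=1$. If $N=0$ and $r<1$, we may take $w=1-r$. Since $\Omega$ has unit diagonal,
\[
r\,G\circ\Omega=rI-r\,Q\circ\Omega+P_1\circ\Omega=I-P_2\circ\Omega .
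\]
Let $x_i=(P_1)_{ii}^2/(kw)$ and $y_i=(P_2)_{ii}^2/(kw)$. Lemma~\ref{lem:schur} gives
\[
\diag\bigl(r(1-\nu)+x_i\bigr)\preceq r\,G\circ\Omega\preceq\diag(1-y_i).
\]
This implies (i). The ratio of the $i$th lower entry to the $i$th upper entry is at least $r(1-\nu)(1+x_i+y_i)$. Since $(P_1)_{ii}+(P_2)_{ii}\ge1-r$, we have $x_i+y_i\ge(1-r)^2/(2kw)$. This proves (ii) and (iii), the case $r=1$ of (iii) being contained in (ii).
\end{proof}

\begin{theorem}\label{thm:pop}
Assume A1--A4 and either B1 or B2. Form $\cT$ from $C_h(X)$, and set
\[
M_0=\Sigma^{-1},\qquad M_{t+1}=\cT(M_t,\Sigma^{-1},\dots,\Sigma^{-1})^{-1}.
\]
Then $1-\rr(A^\top M_tA)\le(1-c)^t$ for all $t\ge1$.
\end{theorem}

\begin{proof}
Let $G_t=A^\top M_tA$. By \eqref{eq:contract}, $G_{t+1}^{-1}=G_t\circ\Omega_0$ with $\Omega_0=D_\kappa(R^{-1})^{\circ(h-2)}D_\kappa$. For every $i$ we have $e_ie_i^\top/K\preceq R^{-1}\preceq CI$, and hence $c\,e_ie_i^\top\preceq\Omega_0\preceq CI$. So $\Omega_0$, rescaled to unit diagonal, satisfies the hypothesis of Lemma~\ref{lem:step} with $k\le C$.

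Lemma~\ref{lem:schur} with $P=G_0=R^{-1}$ and Fact 3 give $cI\preceq G_1^{-1}\preceq CI$, so $\rr(G_1)\ge c$. By Lemma~\ref{lem:step}(iii), $r_t=\rr(G_t)$ is nondecreasing and $1-r_{t+1}\le(1-r_t)(1-r_t/(2k))$.
\end{proof}

For $h=3$, the map being inverted is $M\mapsto\E\,T[w]MT[w]$ with $w\sim\mathcal N(0,\Sigma^{-1})$. It averages over all contractions instead of selecting two. The covariance matrix serves only as a choice of units. The iteration is an instance of the operator scaling of \citet{gurvits}. Its goal is the quasi-orthogonalization that \citet{agms} and \citet{brv} obtain from fourth cumulants by other means.

The role of $N$ appears in samples. With a pervasive factor, the standardized matrix to be inverted has an eigenvalue of order $1/d$. This is far below its sampling error when $n$ is near $d^{h/2}$, so a ridge $\tau I$ must be added. In structural coordinates the ridge is $N=\tau R$. Its operator norm is of order $\tau d$, but its diagonal entries are at most $K\tau$, and Lemma~\ref{lem:step} needs no more.

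\section{Estimation}

\subsection{Sample Counterparts and Estimator Construction}

Let $\ell=\log n$. Form pseudo-observations from disjoint groups of $h$ observations, and arrange them in blocks of size $m=\lfloor n/\ell^{21}\rfloor$. Each round below uses new blocks.

Let $\hat\Sigma$ be the real part of the average of $\check X\check X^*$ over the first block, and put $Y=\hat\Sigma^{-1/2}\check X$. Let $\hat\bT$ and $\hat\bT'$ be averages of $Y(Y^{\otimes(h-1)})^\top$ over two different blocks. Define $\hat\cT(M_1,\dots,M_{h-1})$ as the symmetrized real part of
\[
\hat\bT\,(M_1\otimes\dots\otimes M_{h-1})\,\hat\bT'^\top .
\]
Write $\hat\cT_M$ for the same statistic computed from $M^{1/2}Y$.

\paragraph{Step 1: Orthogonalize.} Let $\tau=\ell^{-40}$, $t_1=\lceil\ell^{20}\rceil$ and $M_0=I$. For $t=0,\dots,t_1$, set
\[
M_{t+1}=\bigl(\hat\cT(M_t,I,\dots,I)+2\tau I\bigr)^{-1}.
\]
Put $M=M_{t_1+1}$ and $F=\hat\cT_M(I,\dots,I)+\ell^{-9}I$.

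\paragraph{Step 2: Separate the equations.} Draw $\lceil d^2\ell^3\rceil$ independent matrices $W_0$, each the symmetric part of a matrix of i.i.d.\ standard normals. Update all of them in parallel for $t_2=\lceil\ell\rceil$ rounds by
\[
W_{t+1}=\hat\cT_M(W_t,F^{-1},I,\dots,I).
\]
Keep the leading unit eigenvector of $W_{t_2}$ whenever its two largest eigenvalues satisfy $\mu_1\ge\max(\mu_2,0)+1$. Among the kept vectors, choose a maximal family with pairwise inner products below $1/2$ in absolute value. With high probability it has $d$ members $x_1,\dots,x_d$. Find $V$ with $\|V\|\le2$ and $\max_i|Ve_i-x_i|\le1/\ell$, which is a convex feasibility problem. Set $L=M^{1/2}V$.

\paragraph{Step 3: Refine.} Let $a_1$ be the constant in Theorem~\ref{thm:main}, and put $\rho_t=\max(2^{-t}/\ell,\ \ell^{a_1}d/n)$. For $t=0,\dots,\lceil2\ell\rceil$, average the real part of $Y\bigl((L^\top Y)^{\circ(h-1)}\bigr)^\top$ over a block. Normalize its columns to unit length, call the result $\hat B$, and update
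\[
L\leftarrow(\hat B\hat B^\top+\rho_tI)^{-1}\hat B .
\]
At the end, set $\hat\Lambda=L^\top\hat\Sigma^{-1/2}$, with rows $\hat\lambda_j^\top$.

\paragraph{Step 4: Estimate the impact coefficients.} For large $n$, there remain $n'\ge n/(2h)$ unused pseudo-observations. Let $\hat a_j$ be the average over them of
\[
\xi_j=\Re\bigl[(\hat\lambda_j^\top\check X)^{h-1}\check X\bigr],
\]
and let $\hat\sigma_j^2(z)$ be the sample variance of $z^\top\xi_j$.

If a step cannot be carried out, the output is arbitrary. For fixed $h$, the procedure uses polynomially many standard matrix operations and one semidefinite program of polynomial size.

Several ingredients have precedents. Random contraction followed by a leading eigenvector is the rounding device of \citet{mss} and \citet{hsss}. Step 3 is a parallel power iteration in the manner of \citet{hyv}, with a ridge inverse in place of orthogonalization. Step 4 uses a power of an estimated residual as an instrument, in the spirit of \citet{lewbel}.

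\subsection{Main Result}

\begin{theorem}[Rate and inference free of the condition number]\label{thm:main}
There are constants $a_1,a_2,a_3,n_0$, depending only on $(h,K)$, with the following property. Assume A1--A4, $n\ge n_0$, and either
\[
\text{B2 and }\ n\ge d^{h/2}(\log n)^{a_2},
\qquad\text{or}\qquad
\text{B1 and }\ n\ge d^{(h+1)/2}(\log n)^{a_2}.
\]
\begin{enumerate}[(i)]
\item With probability at least $1-1/n$, after reordering the rows, $\hat\Lambda A=D(I+E^\top)$ with $D$ diagonal and nonsingular, and
\[
\|E\|_{\rc}\le(\log n)^{a_3}\sqrt{\frac dn},\qquad
\|E\|_{\max}\le(\log n)^{a_3}\Bigl(\frac1{\sqrt n}+\frac dn\Bigr).
\]
In particular, $\mathrm{Loss}(\hat\Lambda)\le(\log n)^{a_3}\sqrt{d/n}$.
\item With the same ordering, let $s_j=\kappa_h(S_j)(\hat\lambda_j^\top Ae_j)^{h-1}$. As $n\to\infty$ along any sequence of such models, indices $j$ and nonrandom vectors $z\ne0$,
\[
|\Lambda\hat a_j/s_j-e_j|=O_p\bigl(\sqrt{d/n}\bigr),\qquad
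\frac{\sqrt{n'}\,z^\top(\hat a_j-s_jAe_j)}{\hat\sigma_j(z)}\ \xrightarrow{d}\ \mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Inference]
The unknown scale $s_j$ drops out of tests on relative impacts. To test $A_{kj}/A_{k'j}=\theta$ for $k\ne k'$, take $z=e_k-\theta e_{k'}$ and compare $\sqrt{n'}\,z^\top\hat a_j/\hat\sigma_j(z)$ with a normal critical value. As in \citet{jiang}, attaching an economic label to equation $j$ takes outside information, such as sign restrictions.
\end{remark}

\begin{remark}[Scope]
By Lemma~\ref{lem:oracle}, the rate for the loss is optimal up to the logarithm. We do not prove that the sample-size thresholds are necessary. The exponent $h/2$ agrees with the low-degree bound of \citet{ay} at $h=4$, and with the evidence of \citet{dh} for finding one non-Gaussian direction. Whether the extra $\sqrt d$ under B1 can be removed is left open. The logarithmic tuning exponents are chosen to simplify the proof and are not practical recommendations.
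\end{remark}

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Sampling Errors}

Throughout, $n$ is large in terms of $(h,K)$, and $p=\ell^2$. An event holds \emph{with high probability} (whp) if it fails with probability at most $e^{-c\ell^2}$. We intersect only polynomially many such events. Each bound for a new block is applied conditionally on everything computed before it.

We write $x\lesssim y$ if $x\le\ell^ay$, where $a$ depends on $(h,K)$ but not on $a_1$ or $a_2$. Thus $n\lesssim m$. The constant $a_1$ is chosen large first, and $a_2$ after it. For a diagonal matrix, $D\asymp I$ means $c\le|D_{ii}|\le C$.

We use two published inequalities.
\begin{itemize}
\item \emph{Matrix Bernstein} \citep[Theorem 1.6]{tropp}. Let $Z_s$ be independent centered $d_1\times d_2$ matrices with $\|Z_s\|\le b$. If $\|\sum\E Z_sZ_s^*\|$ and $\|\sum\E Z_s^*Z_s\|$ are at most $v$, then $\mathbb P(\|\sum Z_s\|\ge t)\le(d_1+d_2)\exp(-t^2/(2v+2bt/3))$.
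\item \emph{Marcinkiewicz--Zygmund.} The average $\bar\xi$ of $m$ i.i.d.\ Euclidean vectors satisfies $\|\,|\bar\xi-\E\xi|\,\|_p\le C\sqrt{p/m}\,\|\,|\xi|\,\|_p$.
\end{itemize}

\begin{lemma}\label{lem:bern}
Let $(x_s,y_s)_{s\le m}$ be i.i.d.\ pairs of complex vectors of dimension at most $n^h$. Suppose $\|\,|x|\,\|_p\le\alpha$, $\|\,|y|\,\|_p\le\beta$, $\|\E xx^*\|\le\sigma_x^2$ and $\|\E yy^*\|\le\sigma_y^2$. Then $\Xi=m^{-1}\sum_sx_sy_s^\top-\E xy^\top$ satisfies, whp,
\[
\|\Xi\|\lesssim\frac{\alpha\sigma_y+\beta\sigma_x}{\sqrt n}+\frac{\alpha\beta}n,
\qquad
|\tr\Xi|\lesssim\frac{\alpha(\E|y|^2)^{1/2}}{\sqrt n}+\frac{\alpha\beta}n,
\]
the second bound applying when $\Xi$ is square.
\end{lemma}

\begin{proof}
The event $\{|x|\le e\alpha,\ |y|\le e\beta\}$ fails with probability at most $2e^{-p}$. Multiplying each summand by its indicator changes no summand whp, and changes the mean by at most $\alpha\beta(2e^{-p})^{1/2}\le\alpha\beta/n$. A truncated summand and its trace are bounded by $e^2\alpha\beta$. Its two matrix second moments have norms at most $e^2\beta^2\sigma_x^2$ and $e^2\alpha^2\sigma_y^2$. Its trace has second moment at most $e^2\alpha^2\E|y|^2$. Apply Bernstein's inequality to the matrices and to their traces.
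\end{proof}

Taking $x=\Sigma^{-1/2}\check X$ and $y=\bar x$, and using A4, shows that $c\Sigma\preceq\hat\Sigma\preceq C\Sigma$ whp. Condition on such a $\hat\Sigma$, and let $B=\hat\Sigma^{-1/2}A$, with columns $b_i$. Then $\E Y^{\otimes h}=\sum_i\kappa_h(S_i)b_i^{\otimes h}$. From now on $\bT$ and $\cT$ refer to this tensor.

The matrix $(B^\top B)^{-1}=\Lambda\hat\Sigma\Lambda^\top$ lies between $cR$ and $CR$. Since $R\succeq cI$ under either B1 or B2,
\begin{equation}\label{eq:B}
\|B\|\le C,\qquad [(B^\top B)^{-1}]_{ii}\le C,\qquad |b_i|\ge c,\qquad\|\bT\|\le C .
\end{equation}
By A4 and Minkowski's inequality, for every complex matrix $O$,
\begin{equation}\label{eq:mom}
\|\E YY^*\|\le C,\qquad \|\,|OY|\,\|_{hp}\lesssim\|O\|_F .
\end{equation}
Under B2, Lemma~\ref{lem:B2} also gives
\begin{equation}\label{eq:poly}
\E|u^\top Y^{\otimes(h-1)}|^2\le C|u|^2 .
\end{equation}
Let $f=1+d^{(h-1)/2}/\sqrt n$. Put $\varepsilon=f\sqrt{d/n}$ in the case B2 and $\varepsilon=fd/\sqrt n$ in the case B1. The sample-size condition gives $\varepsilon\le2\ell^{-a_2/2}$ in both cases. So a quantity that is $\lesssim\varepsilon$ falls below any prescribed power of $1/\ell$ once $a_2$ is large.

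\begin{lemma}\label{lem:noise}
Fix real symmetric $M_1,\dots,M_{h-1}$ and a real $P\succeq0$, and let $\Xi=(\hat\cT-\cT)(M_1,\dots,M_{h-1})$. Then whp
\[
\|\Xi\|\lesssim\varepsilon\prod_k\|M_k\|,\qquad
|\tr(P\Xi)|\lesssim\frac{\varepsilon}{\sqrt d}\,\tr(P)\prod_k\|M_k\| .
\]
\end{lemma}

\begin{proof}
Assume $\|M_k\|=\tr P=1$ and let $\mathcal M=\bigotimes_kM_k$. Before taking real and symmetric parts, the error is
\[
(\hat\bT-\bT)(\hat\bT'\mathcal M)^\top+\bigl[(\hat\bT'-\bT)(\bT\mathcal M)^\top\bigr]^\top .
\]
Condition on $\hat\bT'$ in the first term. Up to transposition, each term then has the form in Lemma~\ref{lem:bern}, with $x=Y$ and $y=OY^{\otimes(h-1)}$, where $O$ is $\hat\bT'\mathcal M$ or $\bT\mathcal M$.

\emph{High moments of $y$.} For $O=\bT\mathcal M$ we have $y=BD_\kappa z$ with $z_i=\prod_kb_i^\top M_kY$. So $\|\,|y|\,\|_p\lesssim\sqrt d$ by \eqref{eq:B} and \eqref{eq:mom}. Passing to $O=\hat\bT'\mathcal M$ adds, given $Y$, a centered average of copies of $Y'\prod_kY'^\top M_kY$, where $Y'$ is an independent copy of $Y$. By H\"older's inequality and \eqref{eq:mom}, the length of this vector has $L^p$ norm $\lesssim d^{h/2}$. The Marcinkiewicz--Zygmund inequality gives $\|\,|y|\,\|_p\lesssim\sqrt d\,f$ jointly in $Y$ and $\hat\bT'$. By Markov's inequality, the $L^p$ norm given $\hat\bT'$ exceeds $e$ times the joint norm with probability at most $e^{-p}$. So we may take $\beta\lesssim\sqrt d\,f$.

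\emph{Covariance of $y$.} We may always take $\sigma_y\le\beta$. Under B2, apply Lemma~\ref{lem:bern} to $(Y,Y^{\otimes(h-1)})$ and use \eqref{eq:poly} to get
\[
\|\hat\bT'-\bT\|\lesssim d^{(h-1)/2}/\sqrt n+d^{h/2}/n\le f .
\]
Then \eqref{eq:poly} allows $\sigma_y\le C\|O\|\lesssim f$. In both cases $\sigma_y\lesssim\varepsilon\sqrt{n/d}$.

The first claim now follows from Lemma~\ref{lem:bern} with $\alpha\lesssim\sqrt d$ and $\sigma_x\le C$. For the second, apply its trace bound to $(P^{1/2}Y,P^{1/2}y)$. Here $\alpha\lesssim1$, $\E|P^{1/2}y|^2\le\sigma_y^2$ and $\beta/n\lesssim f/\sqrt n\le\varepsilon/\sqrt d$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

All statements about Steps 1--3 hold whp.

\subsection{Step 1 produces nearly orthonormal directions}

Let $\Omega_0=D_\kappa(B^\top B)^{\circ(h-2)}D_\kappa$, with diagonal part $D_0$. As in Theorem~\ref{thm:pop}, \eqref{eq:B} gives $c\,e_ie_i^\top\preceq\Omega_0\preceq CI$ for every $i$. Put $\Omega=D_0^{-1/2}\Omega_0D_0^{-1/2}$ and $\bar B=BD_0^{1/4}$. Then $\Omega$ has unit diagonal, $\|\Omega\|\le C$ and $(\Omega^{-1})_{ii}\le C$. With $G_t=\bar B^\top M_t\bar B$ and $H_t=G_t\circ\Omega$, formula \eqref{eq:contract} reads
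\[
\cT(M_t,I,\dots,I)=\bar BH_t\bar B^\top .
\]
If $0\prec M_t\preceq I/\tau$, Lemma~\ref{lem:noise} bounds the sampling error by $\tau$. Hence
\[
\bar BH_t\bar B^\top+\tau I\preceq M_{t+1}^{-1}\preceq\bar BH_t\bar B^\top+3\tau I .
\]
By induction, $0\prec M_t\preceq I/\tau$ in every round, and
\begin{equation}\label{eq:sandwich}
H_t\preceq G_{t+1}^{-1}\preceq H_t+N,\qquad N=3\tau(\bar B^\top\bar B)^{-1},\qquad N_{ii}\le C\tau .
\end{equation}

Lemma~\ref{lem:schur} and Fact 3 give $I/\alpha_0\preceq H_0\preceq\alpha_0I$ for a constant $\alpha_0\ge1$. If $I/\alpha\preceq H_t\preceq\alpha I$, then Lemma~\ref{lem:step}(i), with $D=\alpha I$ and $r=\alpha^{-2}$, gives the same bounds for $H_{t+1}$ with $\alpha/(1-C\tau)$ in place of $\alpha$. Since $t_1\tau\to0$, we have $cI\preceq H_t\preceq CI$ for all $t\le t_1$.

Any diagonal $D\succeq H_t$ therefore has $D_{ii}\ge c$. By Lemma~\ref{lem:step}(ii), $r_t=\rr(H_t)$ satisfies
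\[
r_{t+1}\ge r_t(1-C\tau)\bigl(1+c(1-r_t)^2\bigr).
\]
As $r_0\ge c$ and $r_{t_1}\le1$, taking logarithms gives $\sum_{t<t_1}(1-r_t)^2\le C$. So $1-r_t\le C\ell^{-10}$ for some $t<t_1$. For this $t$,
\[
r:=r_{t_1}\ge r_t(1-C\tau)^{t_1}\ge1-C\ell^{-10}.
\]

Choose a diagonal $D$ with $rD\preceq H_{t_1}\preceq D$, and let $U=M^{1/2}\bar B(rD)^{1/2}$, with columns $u_i$. By \eqref{eq:sandwich} and Fact 4,
\[
\|U\|\le1,\qquad |u_i|^2\ge\frac{rD_{ii}}{D_{ii}+C\tau}\ge1-C\ell^{-10}.
\]
Moreover $M^{1/2}B=UD_U$ for a diagonal $D_U\asymp I$. The population version $\cT_M$ of $\hat\cT_M$ is thus given by \eqref{eq:contract} with $U$ in place of $B$ and $\Theta=D_\kappa D_U^h\asymp I$. Since $\|M\|\lesssim1$, Lemma~\ref{lem:noise} also holds for $\hat\cT_M$.

The matrix $F$ removes the unequal weights $\theta_i$. Let $\Psi=U^\top U=I-Q$, so that $0\preceq Q\preceq I$ and $|Qe_i|^2\le Q_{ii}\le C\ell^{-10}$. Since $\Psi\circ\Psi=\diag(\Psi_{ii})-\Psi\circ Q$, Fact 3 gives
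\[
(1-C\ell^{-10})I\preceq\Psi^{\circ q}\preceq I\qquad(2\le q\le h-1).
\]
Together with Lemma~\ref{lem:noise}, this yields
\[
U\Theta^2U^\top+\tfrac12\ell^{-9}I\preceq F\preceq U\Theta^2U^\top+2\ell^{-9}I .
\]
It follows that $\|F^{-1}\|\lesssim1$, that $\Psi':=\Theta U^\top F^{-1}U\Theta\preceq I$, and that $u_i^\top Fu_i\le\theta_i^2+C\ell^{-9}$. Fact 4 then gives $\Psi'_{ii}\ge1-C\ell^{-9}$. Put $\Omega_1=\Psi'\circ\Psi^{\circ(h-3)}$, read as $\Psi'$ when $h=3$, and let $\zeta=\ell^{-4}$. We have shown that
\begin{equation}\label{eq:frame}
0\preceq\Psi\preceq I,\qquad 0\preceq\Omega_1\preceq I,\qquad \min\{\Psi_{ii},(\Omega_1)_{ii}\}\ge1-\zeta^2 .
\end{equation}

\subsection{Step 2 finds every direction}

The population update is
\[
\cP(W)=\cT_M(W,F^{-1},I,\dots,I)=U\bigl[(U^\top WU)\circ\Omega_1\bigr]U^\top .
\]
It is self-adjoint for the trace inner product, preserves positive semidefiniteness, and has $\cP(I)\preceq I$. So it does not increase the operator norm of a symmetric matrix, or the trace of a positive semidefinite one. It does not increase the Frobenius norm either, because $\|\Omega_1\|_{\max}\le1$. By \eqref{eq:frame},
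\begin{equation}\label{eq:P}
\bigl\|\cP(W)-U\diag(u_i^\top Wu_i)U^\top\bigr\|\le\zeta^2\|W\|,\qquad
\|\cP^t(u_iu_i^\top)-u_iu_i^\top\|_F\le3t\zeta .
\end{equation}
The first bound is Fact 3 applied to $I-\Omega_1$. The second follows for $t=1$ from $|U^\top u_i-e_i|\le\zeta$, and for general $t$ by telescoping.

\emph{The iterates.} Fix one starting matrix, let $v_i=u_i^\top W_0u_i$, and write $W_{t+1}=\cP(W_t)+\Xi_t$. For symmetric $P$ we have $\tr(W_0P)\sim\mathcal N(0,\|P\|_F^2)$. Gaussian tail bounds and Lemma~\ref{lem:noise} give, for all $i$, $s\le t_2$ and $t<t_2$,
\begin{gather*}
\|W_0\|\le2\ell\sqrt d,\qquad |v_i|\le\ell,\qquad \bigl|\tr\bigl(W_0\cP^s(u_iu_i^\top)\bigr)-v_i\bigr|\le3s\zeta\ell,\\
\|\Xi_t\|\le\zeta^2\|W_t\|,\qquad \bigl|\tr\bigl(\Xi_t\cP^s(u_iu_i^\top)\bigr)\bigr|\le\zeta^2\|W_t\|/\sqrt d .
\end{gather*}
In particular, $\|W_t\|\le(1+\zeta^2)^t\|W_0\|\le4\ell\sqrt d$. Now $W_t=\cP^t(W_0)+\sum_{s<t}\cP^{t-1-s}(\Xi_s)$. By self-adjointness,
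\[
|u_i^\top W_tu_i-v_i|\le3t\zeta\ell+4t\zeta^2\ell\le C\ell^{-2}.
\]
Combining this with \eqref{eq:P},
\[
\|W_{t+1}-U\diag(v)U^\top\|\le C\ell^{-2}+2\zeta^2\|W_t\| .
\]
Thus $\|W_{t+1}\|\le2\ell+2\zeta^2\|W_t\|$. Since $\sqrt d\le e^{\ell/2}$, this gives $\|W_{t_2-1}\|\le3\ell$. So the final matrix $W=W_{t_2}$ satisfies
\begin{equation}\label{eq:W}
\|W-U\diag(v)U^\top\|\le C\ell^{-2},\qquad |Wu_i-v_iu_i|\le C\ell^{-2}\quad\text{for all }i .
\end{equation}

\emph{Every kept vector is accurate.} Suppose that the leading eigenvector of $W$ is kept, and let $v_i$ be the largest entry of $v$. By \eqref{eq:W} and $\|U\|\le1$, we have $1\le\mu_1\le\max(v_i,0)+C\ell^{-2}$. Hence $v_i\ge\mu_2+1/2$. The second bound in \eqref{eq:W} then shows that the component of $u_i$ orthogonal to the leading eigenvector has norm at most $C\ell^{-2}$. So the kept vector is within $C\ell^{-2}$ of $\pm u_i$.

\emph{Every direction is found.} The Gaussian vector $v$ has covariance $\Psi\circ\Psi$, which lies between $\frac34I$ and $I$. For a given $i$, it has the law of $v'+\frac{\sqrt3}2ge_i$, where $g\sim\mathcal N(0,1)$ is independent of a centered Gaussian $v'$ with variances at most one. Let $b=\sqrt{2\log(4d)}$. By a union bound and symmetry, $\max_j|v'_j|\le b$ and $v_i'\ge0$ hold together with probability at least $1/4$. Also, $\frac{\sqrt3}2g\ge b+2$ with probability at least $cd^{-2}$.

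Hence whp, for each $i$, some starting matrix has $v_i\ge b+2$ and $v_j\le b$ for all $j\ne i$. For that start, \eqref{eq:W} gives $\mu_1\ge b+2-C\ell^{-2}$. Removing the rank-one term $v_iu_iu_i^\top$ and using interlacing gives $\mu_2\le b+C\ell^{-2}$. So its eigenvector is kept.

Since $|u_i^\top u_j|\le\zeta$ for $i\ne j$, the selected family contains exactly one vector near each $\pm u_i$. Reorder it accordingly. Up to column signs, $U$ solves the convex problem with slack at least $1/(2\ell)$. Any solution has $Ve_i$ within $2/\ell$ of $\pm u_i$.

\subsection{Step 3 attains the rate}

For the current $L$, write
\[
B^\top L=(I+E)D_L,
\]
where $D_L$ is diagonal and $E$ has zero diagonal. The operator norm is at most the geometric mean of the largest absolute row and column sums. So, when $\|E\|_{\max}\le1$,
\begin{equation}\label{eq:had}
\|E^{\circ(h-1)}\|\le\max_j|Ee_j|\cdot\max_i|E^\top e_i| .
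\end{equation}
We show by induction that, on entering the round with parameter $\rho$,
\begin{equation}\label{eq:inv}
D_L\asymp I,\qquad\max_j|Le_j|\le\ell^{21},\qquad\|L\|\le\ell^{21}\rho^{-1/2},\qquad\|E^{\circ(h-1)}\|\le C\rho .
\end{equation}
We take $a_2\ge a_1+1$, so the first round has $\rho=1/\ell$. There $\|L\|\le2\ell^{20}$ and $B^\top L=D_UU^\top V$. Hence $D_L\asymp I$, $|Ee_j|\le C/\ell$ and $\|E\|\le C$, and \eqref{eq:had} gives \eqref{eq:inv}.

Assume \eqref{eq:inv}. The block average equals $BD_\kappa(I+E^{\circ(h-1)})D_L^{h-1}+\Xi$, where $\Xi$ is its sampling error. So $\hat B=B(I+\Delta)D$ for a diagonal $D$, with
\[
\Delta=D_\kappa E^{\circ(h-1)}D_\kappa+B^{-1}\Xi D_\kappa D_L^{1-h}.
\]
The rows of $B^{-1}$ have bounded norm by \eqref{eq:B}. Lemma~\ref{lem:bern}, applied to each entry, gives $\|B^{-1}\Xi\|_{\max}\lesssim n^{-1/2}$.

Let $J=(BB^\top+\rho I)^{-1/2}$, so that $\|JB\|\le1$. In the case B1 we use
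\[
\|J\Xi\|\le\|B^{-1}\Xi\|_F\lesssim d/\sqrt n\le\varepsilon .
\]
In the case B2, apply Lemma~\ref{lem:bern} to $x=JY$ and $y=(L^\top Y)^{\circ(h-1)}$. Since $\|J\|_F\le\|B^{-1}\|_F\le C\sqrt d$, we have $\alpha,\beta\lesssim\sqrt d$ and $\sigma_x^2\le C/\rho$. By \eqref{eq:poly} and Fact 3, $\sigma_y^2\le C\|(L^\top L)^{\circ(h-1)}\|\lesssim1/\rho$. Hence
\[
\|J\Xi\|\lesssim\sqrt{d/(n\rho)} .
\]
Recall that $\ell^{a_1}d/n\le\rho\le1/\ell$. For large $a_1$ and $a_2$, both cases give
\begin{equation}\label{eq:Delta}
\|\Delta\|_{\rc}\le\sqrt\rho,\qquad\|JB\Delta\|\le\tfrac12,\qquad\|\Delta\|_{\max}\lesssim\rho+n^{-1/2}.
\end{equation}
The next lemma needs no lower bound on the smallest singular value of $B$.

\begin{lemma}\label{lem:ridge}
Let $\hat B=B(I+\Delta)D$ have unit columns and satisfy the first two bounds in \eqref{eq:Delta}, with $\rho\le1/\ell$. Then $L=(\hat B\hat B^\top+\rho I)^{-1}\hat B$ satisfies
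\[
D_L\asymp I,\quad|Le_j|\le C,\quad\|L\|\le\rho^{-1/2},\quad\|E\|_{\rc}\le C\sqrt\rho,\quad\|E\|_{\max}\le C(\rho+\|\Delta\|_{\max}).
\]
\end{lemma}

\begin{proof}
We have $D\asymp I$ by \eqref{eq:B}. Let $\Phi=\hat B\hat B^\top+\rho I$. Since $|\Delta^\top B^\top x|\le\frac12|J^{-1}x|$, the triangle inequality gives
\[
|(I+\Delta)^\top B^\top x|^2+\rho|x|^2\ge\tfrac14\bigl(|B^\top x|^2+\rho|x|^2\bigr).
\]
So $\Phi\succeq c(BB^\top+\rho I)$. As $\|\Phi^{1/2}L\|\le1$, we get $\|B^\top L\|\le C$ and $\|L\|\le\rho^{-1/2}$.

\emph{Columns.} The vector $l_j=Le_j$ minimizes $\phi_j(x)=|\hat B^\top x-e_j|^2+\rho|x|^2$. The competitor $z_j=B^{-\top}e_j/D_{jj}$ has $|z_j|\le C$ and $\hat B^\top z_j-e_j=D\Delta^\top e_j/D_{jj}$. Therefore
\[
\phi_j(l_j)+(l_j-z_j)^\top\Phi(l_j-z_j)=\phi_j(z_j)\le C\rho .
\]
Hence $|l_j|\le C$, and the columns of $E':=B^\top LD-I$ have norm at most $C\sqrt\rho$.

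\emph{Rows and entries.} The matrix $Q'=I-\hat B^\top L$ satisfies $0\preceq Q'\preceq I$ and $Q'_{jj}=\phi_j(l_j)\le C\rho$. So $\|Q'\|_{\rc}\le C\sqrt\rho$ and $\|Q'\|_{\max}\le C\rho$. From $\hat B^\top L=D(I+\Delta^\top)(I+E')D^{-1}$ we obtain
\[
E'=-D^{-1}Q'D-\Delta^\top(I+E').
\]
Since $\|I+E'\|\le C$, the rows of $E'$ have norm at most $C\sqrt\rho$. Also $|(\Delta^\top E')_{ij}|\le|\Delta e_i||E'e_j|\le C\rho$, which bounds the entries. Finally, $(D_L)_{jj}=(1+E'_{jj})/D_{jj}$, and $E_{ij}=E'_{ij}/(1+E'_{jj})$ for $i\ne j$.
\end{proof}

The next parameter lies in $[\rho/2,\rho]$, so Lemma~\ref{lem:ridge} and \eqref{eq:had} restore \eqref{eq:inv}. The constants do not grow across rounds, because the hypotheses of the lemma contain no unspecified constant. In the last round $\rho=\ell^{a_1}d/n$, and $\hat\Lambda A=L^\top B=D_L(I+E^\top)$. This proves part (i), with $a_3$ depending on $a_1$ but not on $a_2$.

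\subsection{Step 4 gives normal inference}

Condition on Steps 1--3 and on the event just established. Then $\Var(\hat\lambda_j^\top X)$ lies between two positive constants, because $|l_j|\le C$ and $|b_j^\top l_j|\ge c$. Also $c\le|s_j|\le C$. By Fact 1,
\[
\E\xi_j=s_jA(e_j+\beta_j),\qquad|\beta_j|\le\|E\|_{\max}\|E\|_{\rc}.
\]
By part (i), if $a_2>4a_3$,
\[
\sqrt n\,|\beta_j|\le\ell^{2a_3}\bigl(\sqrt{d/n}+d^{3/2}/n\bigr)\to0 .
\]
Each coordinate of $\Lambda\xi_j$ has variance at most $C$ by A4. Chebyshev's inequality gives the first claim in (ii).

Let $\sigma^2=z^\top\Sigma z$. Since $R\succeq cI$, we have $|A^\top z|\le C\sigma$, so the bias of $z^\top\hat a_j$ is $o(\sigma/\sqrt n)$. By A4, $\E(z^\top\xi_j)^4\le C\sigma^4$.

It remains to bound the variance from below. Write $x_k=\hat\lambda_j^\top(X^{(k)}-\E X)$ and $y_k=z^\top(X^{(k)}-\E X)$, and expand $z^\top\xi_j$ in these variables. Because $\prod_k\omega^k=\pm1$, the terms involving all $h$ copies add up to
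\[
\pm\frac{(h-1)!}{h}\sum_{k=1}^hy_k\prod_{k'\ne k}x_{k'} .
\]
Every other term omits a copy and is therefore uncorrelated with this sum. Distinct summands have covariance $(\E x_1y_1)^2(\E x_1^2)^{h-2}\ge0$. Hence $\Var(z^\top\xi_j)\ge c\sigma^2$.

The standardized fourth moment of $z^\top\xi_j$ is thus bounded by $C$. The Berry--Esseen theorem gives normality of the centered average, and Chebyshev's inequality gives $\hat\sigma_j^2(z)/\Var(z^\top\xi_j)\to_p1$. Both hold uniformly over the conditioning event, whose probability tends to one. This proves (ii). \qed

\begin{thebibliography}{99}\small

\bibitem[Arora et~al.(2012)]{agms}
Arora, S., Ge, R., Moitra, A., and Sachdeva, S. (2012). Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. \emph{Advances in Neural Information Processing Systems}, 25.

\bibitem[Auddy and Yuan(2023)]{ay}
Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156.

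\bibitem[Belkin et~al.(2013)]{brv}
Belkin, M., Rademacher, L., and Voss, J. (2013). Blind signal separation in the presence of Gaussian noise. \emph{Conference on Learning Theory}.

\bibitem[Beltr\'an et~al.(2019)]{bbv}
Beltr\'an, C., Breiding, P., and Vannieuwenhoven, N. (2019). Pencil-based algorithms for tensor rank decomposition are not stable. \emph{SIAM Journal on Matrix Analysis and Applications}, 40.

\bibitem[Bonhomme and Robin(2009)]{br}
Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. \emph{Journal of Econometrics}, 149.

\bibitem[Comon(1994)]{comon}
Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing}, 36.

\bibitem[Dudeja and Hsu(2024)]{dh}
Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Annals of Statistics}, 52.

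\bibitem[Good(1975)]{good}
Good, I.~J. (1975). A new formula for cumulants. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 78.

\bibitem[Goyal et~al.(2014)]{gvx}
Goyal, N., Vempala, S., and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. \emph{Symposium on Theory of Computing}. arXiv:1306.5825.

\bibitem[Gurvits(2004)]{gurvits}
Gurvits, L. (2004). Classical complexity and quantum entanglement. \emph{Journal of Computer and System Sciences}, 69.

\bibitem[Hopkins et~al.(2016)]{hsss}
Hopkins, S.~B., Schramm, T., Shi, J., and Steurer, D. (2016). Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors. \emph{Symposium on Theory of Computing}.

\bibitem[Horn and Johnson(1991)]{hj}
Horn, R.~A. and Johnson, C.~R. (1991). \emph{Topics in Matrix Analysis}. Cambridge University Press.

\bibitem[Hyv\"arinen(1999)]{hyv}
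Hyv\"arinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Transactions on Neural Networks}, 10.

\bibitem[Jiang(2025)]{jiang}
Jiang, Z. (2025). Identification and estimation of simultaneous equation models using higher-order cumulant restrictions. arXiv preprint.

\bibitem[Koiran and Saha(2024)]{ks}
Koiran, P. and Saha, S. (2024). Undercomplete decomposition of symmetric tensors in linear time, and smoothed analysis of the condition number. arXiv:2403.00643.

\bibitem[Kumar et~al.(2024)]{ksbb}
Kumar, S., Sarkar, P., Bickel, P., and Bean, D. (2024). Nonparametric evaluation of noisy ICA solutions. arXiv:2401.08468.

\bibitem[Leurgans et~al.(1993)]{lra}
Leurgans, S.~E., Ross, R.~T., and Abel, R.~B. (1993). A decomposition for three-way arrays. \emph{SIAM Journal on Matrix Analysis and Applications}, 14.

\bibitem[Lewbel(1997)]{lewbel}
Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. \emph{Econometrica}, 65.

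\bibitem[Ma et~al.(2016)]{mss}
Ma, T., Shi, J., and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. arXiv:1610.01980.

\bibitem[Mesters and Zwiernik(2024)]{mz}
Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. \emph{Annals of Statistics}, 52. arXiv:2206.13668.

\bibitem[Ribot et~al.(2025)]{rsz}
Ribot, \'A., Seigal, A., and Zwiernik, P. (2025). Beyond independent component analysis: Identifiability and algorithms. arXiv:2510.07525.

\bibitem[Schneider et~al.(2026)]{sgu}
Schneider, M., Grosdos, A., and Uschmajew, A. (2026). Causal discovery in linear models via principal skewness analysis. arXiv:2612.24921.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

\end{thebibliography}

\end{document}
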